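# Exact Markov state models as controllers of rare multistep reactions under a separation of timescales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Limmer built a force that generates the reactive trajectories of a bistable system from its splitting probability, and anticipated an extension to many states. Such an extension needs a coarse model that remains accurate on events far rarer than a single reaction. We prove that an exact one exists. We consider overdamped Langevin dynamics in a periodic box, with smooth forces that need not be conservative. We assume that its $m$ slowest modes are well separated from the rest: $m^7\mu\theta$ lies below a universal constant, where $\mu$ is the largest slow rate and $\theta$ is a worst-case relaxation time of the fast modes, lengthened by logarithms of the slow timescales. The slow eigenspace then has a basis of positive functions, uniformly close to splitting probabilities, that evolve exactly by an $m$-state Markov chain at every lag beyond $O(m^2\theta)$. Drawing a path of this chain and steering the system along it reproduces the undriven dynamics exactly. The same forces generate the bridge of duration $t_f\gg m^4\theta$ from any configuration to any state, with an error bound independent of the probability of the bridge. Two solvable jump models show that rates computed from fluxes can fail by an unbounded factor, and that a positive lag can be unavoidable.

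---

Chemical kinetics replaces the motion of many particles by jumps among a few states. The reverse step, from jumps back to trajectories, is a problem of control. Transition path theory and Doob's transform identify the force that produces a reaction as the logarithmic gradient of a committor [1–3]. Singh and Limmer [4] treated reactions that must finish by a given time. By truncating a spectral expansion, they expressed the controller of a bistable system through its splitting probability and one relaxation rate, and they confirmed its accuracy numerically. They suggested that the construction should extend to many metastable states and to prescribed pathways. Controllers built from approximate committors and slow eigenfunctions are also studied in Refs. [5–8].

With three or more states a new difficulty appears. The probability of several reactions in quick succession is a product of small numbers, and the controller is a logarithmic derivative. The coarse model must therefore be positive, and accurate in relative terms, even on its smallest entries. Classical results on slow eigenfunctions [9,10] and on Markov state models [11–13] give additive errors or limit theorems, which do not resolve these entries. Perron cluster analysis finds nonnegative functions in the slow eigenspace that evolve by an exact matrix [14,15], but that matrix can have negative entries. If the matrix is stochastic as well, the relation is an intertwining and yields a coupling of the two dynamics [16,17]. Intertwinings have been proposed as a description of metastability [18,19]. To our knowledge it was not known that a separation of timescales provides one with $m$ well-localized states.

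In this work we prove that it does, in or out of equilibrium, for diffusions in a periodic box and for finite jump processes. The lag required is set by the fast relaxation, and can be exponentially shorter than the reaction times. For diffusions, the dynamics then decomposes exactly into an autonomous finite Markov chain and a driven motion that follows it. This gives the many-state controller anticipated in Ref. [4], with error bounds that hold uniformly over starting configurations.

## I. Theory

We consider the overdamped Langevin equation in a periodic box of any dimension,

$$\gamma\dot X=F(X)+\eta. \tag{1}$$

Here $\gamma$ is a constant positive diagonal matrix, $F$ is smooth, and $\eta$ is white noise with covariance $2\beta^{-1}\gamma\,\delta(t)$. We write $\|f\|$ for the supremum norm and $\omega(f)$ for the integral of $f$ against a measure $\omega$. The constants $c$ and $C$, and those implied by $O(\cdot)$ in the theorems and proofs, are universal. They do not depend on the dimension, the force, the temperature or the number of states.

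### A. Transition densities and their slow part

Let $\mathcal L$ be the backward generator, $P_t=e^{t\mathcal L}$ the transition operator, and $\bar p$ the stationary distribution. Write $P_t(x,dy)=p_t(x,y)\,\bar p(dy)$. List the eigenvalues $0=\mu_1,\mu_2,\dots$ of $-\mathcal L$ by increasing real part, with algebraic multiplicity.

Fix $m\ge2$ with $\operatorname{Re}\mu_m<\operatorname{Re}\mu_{m+1}$. Let $\Pi$ be the spectral projection for the first $m$ eigenvalues, and let $E$ be the $m$-dimensional space of real functions in its range. The truncated propagator is $\hat P_t=\Pi P_t$, with density $\hat p_t$. It agrees with $P_t$ on $E$, but it need not be positive.

The fast modes enter through numbers $\Lambda>0$ and $t_r\ge0$ for which

$$|p_t(x,y)-\hat p_t(x,y)|\le e^{-\Lambda(t-t_r)}\qquad\text{for all }x,y\text{ and }t\ge t_r. \tag{2}$$

A finite $t_r$ exists for each $\Lambda<\operatorname{Re}\mu_{m+1}$. For conservative forces, with orthonormal eigenfunctions $\psi_n$, one can take $\Lambda=\mu_{m+1}$. Then $t_r$ is the first time at which $\sum_{n>m}e^{-\mu_nt}\psi_n^2\le1$ everywhere. Define

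$$\mu=\max_{n\le m}|\mu_n|,\qquad \ell=\sum_{n=2}^m\ln\Big(4+\frac{4\Lambda}{|\mu_n|}\Big),\qquad \theta=t_r+\frac{\ell}{\Lambda}.$$

Our only further assumption is the separation of timescales

$$m^7\mu\theta\le c, \tag{3}$$

with $c$ a sufficiently small universal constant. No metastable sets are assumed to be given.

For example, take a fixed Morse potential with $m$ minima and let $\beta\to\infty$. Then $\mu$ is exponentially small and $\mu_{m+1}$ is bounded below [20]. Both $\ln(1/\mu_2)$ and $\ln\sup p_1$ grow at most linearly in $\beta$, so $\theta$ does too, and Eq. (3) holds.

### B. Time-dependent and steady-state committors for many states

**Theorem 1.** *Assume Eq. (3). There exist*

- *a time $t_*=Cm^2\theta$,*
- *a basis $\chi_1,\dots,\chi_m$ of $E$ consisting of strictly positive functions with sum one,*
- *probability measures $\omega_1,\dots,\omega_m$,*
- *matrices $\mathsf T(t)=e^{tK}$, where $K$ has eigenvalues $-\mu_1,\dots,-\mu_m$,*

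*with the following properties.*

*(a) For $t\ge t_*$, the matrix $\mathsf T(t)$ is stochastic with strictly positive entries. For all $t\ge0$,*

$$\chi_j(x,t):=P_t\chi_j(x)=\sum_i\chi_i(x)\,\mathsf T_{ij}(t),\qquad \omega_iP_t=\sum_j\mathsf T_{ij}(t)\,\omega_j. \tag{4}$$

*(b) For $t\ge t_*$ and all $x,y$,*

$$\hat P_t(x,dy)=\sum_j\chi_j(x,t-t_*)\,\omega_j(dy),\qquad \Big|\frac{p_t(x,y)}{\hat p_t(x,y)}-1\Big|\le e^{-\Lambda t/2}. \tag{5}$$

*(c) The states are localized: $\omega_j(\chi_j)\ge1-O(m^5\mu\theta)$. Let $0\le\alpha<1/2$, and let $A_j\subset\{\chi_j\ge1-\alpha\}$ be closed sets with $\omega_j(A_j)\ge1/2$. The probability $\bar q_j(x)$ of reaching $A_j$ before the other sets satisfies*

$$\|\chi_j-\bar q_j\|\le\alpha+O(m^5\mu\theta).$$

*(d) Call $B_j=\{\chi_j\ge4/5\}$ the core of state $j$, and put*

$$\varepsilon(\tau)=m^4\theta\Big(\frac1\tau+m^3\mu\Big).$$

*For every $\tau\ge m^2t_*$, every measurable $\phi$ with $0\le\phi\le1_{B_j}$, and every $x$,*

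$$P_\tau\phi(x)=\big[\omega_j(\phi)+O(\varepsilon(\tau))\big]\sum_i\chi_i(x)\,\mathsf T_{ij}(\tau). \tag{6}$$

*The same holds for irreducible Markov jump processes on a finite set.*

Equation (4) has no error term. It defines a Markov state model that has the exact slow eigenvalues and obeys the Chapman–Kolmogorov equation exactly. For conservative forces, App. A5 also gives an exact model that obeys detailed balance.

With $\phi=1_B$, the left side of Eq. (6) is the time-dependent committor, the probability of being in $B$ after a time $\tau$. For $m=2$ the sum on the right equals

$$\chi_j(x)e^{-\mu_2\tau}+\bar p(\chi_j)\big(1-e^{-\mu_2\tau}\big),$$

which is the form found by Singh and Limmer. Equation (6) controls the relative error however small the committor is.

The proof is in Apps. A1–A4, and its central step is as follows. A transition that can occur within a short window can occur in any one of many such windows. If arrivals in the last window made up much of the population of a state, that population would have to grow rapidly afterwards. A combination of only $m$ slow exponentials cannot do this. Late arrivals are therefore a small fraction of every population, including the smallest. As a result, the overlap matrix of the states can be inverted without changing any sign.

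### C. Driven trajectories and pathways

To steer the diffusion toward state $j$ with deadline $t_f$, add to Eq. (1) the force

$$\lambda(x,t)=2\beta^{-1}\nabla\ln\sum_i\chi_i(x)\,\mathsf T_{ij}(t_f-t). \tag{7}$$

The sum is $P_{t_f-t}\chi_j$. It is smooth and strictly positive up to the deadline, even at times when $\mathsf T$ has negative entries.

**Theorem 2.** *Assume Eq. (3) for the diffusion in Eq. (1).*

*(a) Bridges. Let $t_f\ge m^2t_*$, let $B\subset B_j$ have $\omega_j(B)\ge1/2$, and let $\rho$ be any initial distribution. Start the driven dynamics from the distribution proportional to $\chi_j(x,t_f)\rho(dx)$. It ends in $B$ with probability $\omega_j(B)+O(\varepsilon(t_f))$. The law of the driven trajectories that do so has density at most $1+O(\varepsilon(t_f))$ with respect to the law of undriven trajectories started from $\rho$ and conditioned to end in $B$.*

*(b) Exact generation. Let $0=s_0<s_1<\cdots$ have gaps of at least $t_*$. Given $X_0$, draw a label $\sigma_0$ with probabilities $\chi_j(X_0)$. Continue $\sigma_1,\sigma_2,\dots$ as an autonomous Markov chain with matrices $\mathsf T(s_k-s_{k-1})$. On $[s_{k-1},s_k]$, apply Eq. (7) with target $\sigma_k$ and deadline $s_k$. Then $X$ has exactly the law of the undriven dynamics.*

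*(c) Pathways. In (b), condition on any itinerary $\sigma_0,\dots,\sigma_n$. For each $1\le k\le n$ with $s_k-s_{k-1}\ge m^2t_*$, the probability that $X_{s_k}\notin B_{\sigma_k}$ is $O(\varepsilon(s_k-s_{k-1}))$.*

*Proof.* The function $\chi_j(x,t_f-t)$ solves the backward equation. By Itô's formula and Girsanov's theorem, the driven path law from $x$ has density

$$\chi_j(X_{t_f})\big/\chi_j(x,t_f) \tag{8}$$

with respect to the undriven one.

In (a), the probability of ending in $B$ is therefore $\rho P_{t_f}(\chi_j1_B)/\rho P_{t_f}(\chi_j)$. By Eq. (6) and Theorem 1(c), this is $\omega_j(B)+O(\varepsilon)$. Since $\chi_j\le1$, the density of one conditioned law with respect to the other is at most $\rho P_{t_f}(1_B)/\rho P_{t_f}(\chi_j1_B)$. This ratio never exceeds $5/4$, and Eq. (6) makes it $1+O(\varepsilon)$ when $\varepsilon$ is small.

For (b), suppose that $\sigma_k$ has distribution $\chi(X_{s_k})$ given the trajectory up to $s_k$. This holds for $k=0$. By Eq. (4), the next label equals $j$ with conditional probability $\chi_j(X_{s_k},s_{k+1}-s_k)$, which cancels the denominator in Eq. (8). The next label and the next segment thus have joint density $\chi_j(X_{s_{k+1}})$ with respect to the undriven segment. These densities sum to one, so the segment has the undriven law. They also give the induction hypothesis at $k+1$. This is the coupling argument of Refs. [16,17], realized by forces.

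For (c), apply (a) from the point $X_{s_{k-1}}$ with $B=B_{\sigma_k}$. Theorem 1(c) and Markov's inequality give $\omega_j(B_j)\ge1-O(m^5\mu\theta)$. ∎

The density bound in (a) controls both the total variation distance and the relative entropy. For a fixed starting configuration, that relative entropy is the slack in the driven variational bound of Ref. [4].

Part (b) writes the native path ensemble as a mixture over itineraries. Each weight is an explicit product of matrix entries, and each component is generated directly by Eq. (7). Any condition on the itinerary can thus be imposed on the finite chain alone. An itinerary here is a sequence of labels. We do not claim the same factorization for events defined by merely touching given sets.

## II. Exactly solvable models

Two jump processes with $m=3$ show why the theorem takes this form. In each, as a small parameter vanishes, the generator converges to a matrix with three absorbing states and all other eigenvalues equal to $-1$. The stationary probabilities are bounded below by a power of the parameter, and $|\mu_2|$ and $|\mu_3|$ lie between two positive powers of it. Equation (2) therefore holds with $\Lambda=1/2$ and logarithmic $t_r$. Hence $\theta$ is logarithmic and Eq. (3) is eventually satisfied. Constants in this section may depend on the model.

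### A. Failure of rates computed from fluxes

Take four states $a,b,b',c$ and a small number $u$. The jumps $a\to b'$ and $c\to b'$ have rate $u^2$, and their reverses have rate $u$. The jump $b\to b'$ has rate $u$, and its reverse has rate $1$. Detailed balance holds with weights $1,1,u,1$.

The sets $\{a\}$, $\{b,b'\}$ and $\{c\}$ are metastable. The usual three-state model divides the stationary flux between two sets by the population of the first. Its rates are $O(u^2)$ and it has no direct rate from $a$ to $c$. It therefore assigns probability $O(u^4t^2)$ to going from $a$ to $c$ in time $t$.

The single route $a\to b'\to c$ already has probability of order $u^3t$ for $1\le t\le u^{-2}$. The flux model is thus too small by a factor of order at least $1/(ut)$, even when $t\gg\theta$. Inserting its rates into Eq. (6) would not give a valid extension of the bistable formula.

### B. Necessity of a lag

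Place three wells on a one-way ring, with $n$ transient states between consecutive wells. Wells are left at rate $k$ and transient states at rate $1$. The eigenvalues solve $[(1-z/k)(1-z)^n]^3=1$. With $\xi=e^{2\pi i/3}$, one slow root is

$$\mu_2=k(1-\xi)(1-nk\xi)+O(k^3).$$

For fixed $t>0$ it follows that

$$\arg\big(1-e^{-\mu_2t}\big)=-\frac\pi6-\frac{\sqrt3}{4}\,k\,(2n-t)+O(k^2). \tag{9}$$

Now let $\mathsf T$ be any stochastic $3\times3$ matrix such that $G=I-\mathsf T$ has eigenvalues $0,w,\bar w$. Products of off-diagonal entries of $G$ are nonnegative, so

$$\operatorname{tr}G^2\ge\sum_iG_{ii}^2\ge\tfrac13(\operatorname{tr}G)^2.$$

This gives the classical restriction $|\arg w|\le\pi/6$ [21]. Equation (9) violates it when $t<2n$ and $k$ is small.

No three-state chain has the correct eigenvalues at such a lag. In particular, $K$ in Theorem 1 cannot always be chosen as a rate matrix. Since $n$ is arbitrary and $\mu_4\to1$, the lag cannot be bounded by a universal multiple of $1/\operatorname{Re}\mu_4$ either.

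## III. Concluding discussion

Under the separation of timescales in Eq. (3), a metastable diffusion contains a finite Markov chain exactly. The $m$ functions that define its states also supply the forces that turn any path of the chain into a molecular trajectory with the correct weight.

Equation (5) forces the truncated density to be positive at time $t_*$. Conversely, the construction in Apps. A3 and A4 works with $5\theta$ replaced by any earlier time at which that density is positive. Such a factorization therefore exists within a factor $O(m^2)$ of the earliest time at which one is possible.

The result has limits. It presupposes the slow eigenspace and says nothing about the cost of learning it. The time $t_r$ is a worst case over configurations and can grow with system size. The powers of $m$ have not been optimized. Unbounded state spaces, including those of underdamped dynamics, are not covered.

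## A1. Growth of slow functions

Let $\mathcal F$ be the space of entire solutions of $\prod_{n=1}^m(\partial_z+\mu_n)f=0$. It contains $z\mapsto e^{z\mathcal L}g(x)$ for every $g\in E$ and every $x$. The following is a version of Chebyshev's extrapolation inequality for this space.

**Lemma 1.** *Let $I$ be a closed real interval of length $d\le1/(4m\mu)$, and let $b$ be one of its endpoints. If $f\in\mathcal F$ and $z\in\mathbb C$ satisfies $|z-b|\le r\le d$, then*

$$|f(z)|\le2e^{2m\sqrt{r/d}}\max_I|f|.$$

*Proof.* Translate so that $b=0$. Solutions depend continuously on the coefficients of the differential equation, so we may assume that the $\mu_n$ are distinct.

The Harish-Chandra–Itzykson–Zuber formula [22] states that, for $a,z\in\mathbb C^m$,

$$\det(e^{a_nz_k})=\frac{\Delta(a)\Delta(z)}{\prod_{k<m}k!}\,J(a,z),\qquad J(a,z)=\int_{U(m)}\exp\Big(\sum_{k,n}|U_{kn}|^2z_ka_n\Big)dU.$$

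Here $\Delta$ is the Vandermonde determinant and $dU$ is normalized Haar measure. For $a_n=-\mu_n$ and $|z_k|\le d$, the exponent has modulus at most $1/4$. Hence $|J-1|\le1/3$.

Let $z_1,\dots,z_m\in I$ be the extremal points of the Chebyshev polynomial of degree $m-1$ on $I$, and let $l_k$ be their Lagrange polynomials. Cramer's rule writes $f(z)$ as a combination of the values $f(z_k)$. By the formula above, the $k$th coefficient is $l_k(z)$ times a ratio of two values of $J$. Thus

$$|f(z)|\le2\sum_k|l_k(z)|\,\max_I|f|.$$

Let $z'$ be the real point outside $I$ at distance $r$ beyond $b$. Then $|z-z_k|\le|z'-z_k|$ for all $k$, so $|l_k(z)|\le|l_k(z')|$. The numbers $l_k(z')$ alternate in sign, as do the values of the Chebyshev polynomial at the nodes. Therefore

$$\sum_k|l_k(z')|=\cosh\big[(m-1)\operatorname{arcosh}(1+2r/d)\big]\le e^{2m\sqrt{r/d}}.\qquad∎$$

Apply the lemma to $P_tg(x)$ on $[0,d]$, with $d=1/(4m\mu)$ and $r=d/m^2$. Cauchy's estimate at $0$ gives $\|\mathcal Lg\|\le8e^2m^3\mu\|g\|$. With $\kappa=60m^3\mu$, we obtain

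$$\|\mathcal Lg\|\le\kappa\|g\|,\qquad\|P_sg-g\|\le\kappa s\|g\|\qquad(g\in E,\ s\ge0). \tag{A1}$$

## A2. Positivity of the truncated density

**Lemma 2.** *Put $t_0=5\theta$. For $t\ge t_0$ we have $\hat p_t>0$ and $|p_t/\hat p_t-1|\le e^{-\Lambda t/2}$ everywhere.*

*Proof.* Since $\Lambda\theta\ge1$, Eq. (3) gives $\Lambda/\mu\ge m^7/c$. Hence $\ell\ge m$ and $e^{-\ell}\le1/(8m)$. Set $\tau_k=2\theta+k/\Lambda$ for $0\le k<m$. At these times Eq. (2) gives $|p-\hat p|\le e^{-2\ell}$.

Let $\mathsf S$ shift time by $1/\Lambda$. The operator $\prod_{n=2}^m(\mathsf S-e^{-\mu_n/\Lambda})$ annihilates $\hat p_t(x,y)-1$, and the moduli of its coefficients sum to at most $2^{m-1}$. Consequently

$$\max_k|\hat p_{\tau_k}(x,y)|\ge\prod_{n=2}^m\frac{|1-e^{-\mu_n/\Lambda}|}{2}\ge\prod_{n=2}^m\frac{|\mu_n|}{4\Lambda}\ge e^{-\ell}.$$

The true density is nonnegative, so $\sum_kp_{\tau_k}(x,y)\ge e^{-\ell}/2$ for all $x,y$.

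We next pass to a single time. If $\|\phi\|\le1$, then $\hat P_{\tau_k}\phi$ lies in $E$ and has norm at most $2$. By Eq. (A1),

$$\int|p_{\tau_{k+1}}(x,z)-p_{\tau_k}(x,z)|\,\bar p(dz)\le\frac{2\kappa}{\Lambda}+2e^{-2\ell}\le\frac1{2m}.$$

The kernel $R=\min_kp_{\tau_k}$ therefore satisfies $\int R(x,z)\,\bar p(dz)\ge1/2$.

Let $s=\tau_0+\tau_{m-1}\le5\theta$. Since $s=\tau_{m-1-k}+\tau_k$ for every $k$,

$$p_s(x,y)\ge\frac1m\sum_k\int R(x,z)\,p_{\tau_k}(z,y)\,\bar p(dz)\ge\frac{e^{-\ell}}{4m}\ge2e^{-2\ell}.$$

This bound persists at later times. For $t\ge5\theta$, the right side of Eq. (2) is at most $e^{-2\ell}e^{-\Lambda t/2}$. Thus $\hat p_t\ge e^{-2\ell}$, and both claims follow. ∎

Since $\hat P_t1=1$, the operator $\hat P_t$ is a Markov kernel of rank $m$ for every $t\ge t_0$. Write $\hat P=\hat P_{t_0}$, and let $Y_0,Y_1,\dots$ be the Markov chain with this kernel. Put

$$\delta=8m\kappa t_0,\qquad t_1=\frac1{16\kappa}.$$

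By Eq. (3), we may assume that $m\delta$ is as small as needed and that $4m^2t_0\le t_1$.

## A3. Construction of the metastable sets

**Lemma 3.** *There are nonnegative functions $g_1,\dots,g_m\in E$ with sum one, disjoint sets $S_j=\{g_j\ge3/4\}$, and probability measures $\rho_j$ on $S_j$, such that:*

*(i) $\hat P(y,\cdot)\ge\rho_j/2$ for every $y\in S_j$.*

*(ii) The measure $\omega_j=\rho_j\hat P$ satisfies $\omega_j(1-g_j)\le5\delta$ and $\omega_j(S_j)\ge1-20\delta$.*

*(iii) From any point of $S_j$, the chain $Y$ stays in $S_j$ for $n$ steps with probability at least $1/4$, provided $nt_0\le t_1$.*

*Proof.* We use John's theorem [23]. If the unit ball is the ellipsoid of least volume containing a symmetric convex body in $\mathbb R^m$, then the body contains unit vectors $v_k$ with $\sum_kc_kv_kv_k^{\mathsf T}=I$ for some $c_k>0$.

Collect a basis of $E$ into a vector $\Phi(x)$, and apply the theorem to the convex hull of the points $\pm\Phi(x)$. After a change of basis, $|\Phi|\le1$. Each $v_k$ is an extreme point, so it has the form $\pm\Phi(x)$.

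We have $\sum_kc_k=m$, and $\sum_kc_k\operatorname{dist}(v_k,W)^2\ge1$ for every proper subspace $W$. As in the Dvoretzky–Rogers selection, we can choose $x_1,\dots,x_m$ in turn so that each $\Phi(x_i)$ is a unit vector at distance at least $m^{-1/2}$ from the span of its predecessors.

Let $\nu_i=\hat P(x_i,\cdot)$. Equation (A1), applied to the function $\Phi(x_i)\cdot\Phi$, gives

$$\nu_i\big(|\Phi-\Phi(x_i)|^2\big)\le2\kappa t_0.$$

Partition the state space into cells $C_i$ according to which $\Phi(x_i)$ is nearest to $\Phi(x)$. Outside $C_i$ we have $|\Phi-\Phi(x_i)|\ge1/(2\sqrt m)$. Markov's inequality gives $\nu_i(C_i)\ge1-\delta$.

Set $g_j=\hat P1_{C_j}$. The stochastic matrix $G_{ij}=g_j(x_i)$ is within $2\delta$ of $I$ in the maximum row sum norm. It is therefore invertible, and the $g_j$ form a basis of $E$. The row vector of functions $f=gG^{-1}$ satisfies

$$f_j(x_i)=\delta_{ij},\qquad\sum_j|f_j-g_j|\le3\delta.$$

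Expanding $\hat P\phi\in E$ in this basis, for arbitrary bounded $\phi$, gives

$$\hat P(y,\cdot)=\sum_if_i(y)\,\nu_i. \tag{A2}$$

By Eq. (A1), $\nu_j(1-g_j)\le\delta+\kappa t_0\le2\delta$, so $\nu_j(S_j)\ge1-8\delta$. For $y\in S_j$ we have $f_j(y)\ge2/3$ and $f_i(y)\ge-3\delta$. The nonnegative measure in Eq. (A2) therefore dominates the positive part of

$$\tfrac23\nu_j-3\delta\sum_{i\ne j}\nu_i.$$

The restriction of this positive part to $S_j$ has mass at least $\tfrac23(1-8\delta)-3m\delta\ge\tfrac12$. Normalize it to obtain $\rho_j$. This proves (i).

Also $\rho_j\le2\nu_j$, so $\rho_j(1-g_j)\le4\delta$. Equation (A1) and Markov's inequality now give (ii).

Finally, $|\hat Pg_j-g_j|\le\kappa t_0$, and $1-g_j>1/4$ outside $S_j$. By optional stopping, the chain started from $\rho_j$ leaves $S_j$ within $n$ steps with probability at most $4(4\delta+n\kappa t_0)\le1/2$. Together with (i), this proves (iii). ∎

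## A4. Late arrivals and the proof of Theorem 1

Define a row vector of populations and an overlap matrix by

$$a_j(x,t)=\hat P_t1_{S_j}(x),\qquad M_{ij}=\omega_i(S_j),\qquad N=M-I.$$

For $t\ge t_0$, every $a_j$ is strictly positive. Below, $|N|$ is the matrix of absolute values, and inequalities between vectors are entrywise.

**Lemma 4.** *Let $\zeta(t)=C_1m^2t_0(1/t+\kappa)$, with $C_1$ a sufficiently large universal constant. For all $x$ and all $t\ge4m^2t_0$,*

$$a(x,t)\,|N|\le\zeta(t)\,a(x,t),\qquad t_0\,|\partial_ta(x,t)|\le\zeta(t)\,a(x,t). \tag{A3}$$

*Proof.* Suppose first that $t\le t_1$.

*Populations cannot fall quickly.* For $y\in S_j$ and $t_0\le s\le t_1$, Lemma 3(i) and Eq. (A1) give $a_j(y,s)\ge1/2-\kappa s\ge1/4$. The semigroup property then yields

$$0\le a_j(x,s)\le4a_j(x,t)\qquad\text{for }s\in[t/4,\,t-t_0].$$

*Populations cannot rise quickly.* Apply Lemma 1 on this interval, which has length at least $t/2$, with $b=t-t_0$ and $r=5t/(4m^2)$. It gives

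$$|a_j(x,z)|\le8e^{\sqrt{10}}a_j(x,t)\le200\,a_j(x,t)\qquad\text{for }|z-t|\le t/m^2. \tag{A4}$$

Cauchy's estimate gives the second inequality in Eq. (A3).

*Arrivals accumulate.* Let $n=\lfloor t/(m^2t_0)\rfloor\ge4$, let $i\ne j$, and start $Y$ at $y\in S_i$. For $1\le k<n$, consider the event

$$Y_0,\dots,Y_k\in S_i,\qquad Y_{k+1},\dots,Y_n\in S_j.$$

These $n-1$ events are disjoint. Each has probability at least $M_{ij}/32$, by the following four steps:

1. The chain stays in $S_i$ through step $k-1$ with probability at least $1/4$.
2. The conditional law of $Y_k$ then dominates $\rho_i/2$.
3. From $\rho_i$, the next step lands in $S_j$ with probability $M_{ij}$.
4. The chain then stays in $S_j$ with probability at least $1/4$.

Hence $a_j(y,nt_0)\ge(n-1)M_{ij}/32$ on $S_i$. Integrating against $\hat P_t(x,dy)$ gives

$$a_j(x,t+nt_0)\ge\frac{n-1}{32}\sum_{i\ne j}a_i(x,t)M_{ij}.$$

By Eq. (A4), the left side is at most $200\,a_j(x,t)$. Since $n-1\ge t/(2m^2t_0)$, this bounds the off-diagonal part of $a|N|$ as required. The diagonal part obeys $|N_{jj}|\le20\delta=160m\kappa t_0$.

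For $t>t_1$, apply the positive operator $P_{t-t_1}$ to both inequalities at time $t_1$. Since $1/t_1=16\kappa$, this proves Eq. (A3) after enlarging $C_1$. ∎

**Parts (a) and (b).** The rows of $|N|$ sum to at most $40\delta$, so $M$ is invertible. Define

$$e_j=\sum_i(\Pi1_{S_i})\,(M^{-1})_{ij}\in E.$$

Because $\omega_i\Pi=\omega_i$, we have $\omega_i(e_j)=\delta_{ij}$. The $e_j$ thus form a basis of $E$, and

$$\Pi\phi=\sum_j\omega_j(\phi)\,e_j,\qquad\sum_je_j=1. \tag{A5}$$

Set $t_*=C_2m^2t_0$ with $C_2=\max(4,6C_1)$. For small $c$, we have $\zeta(t)\le1/3$ whenever $t\ge t_*$. Now $P_te=a(\cdot,t)M^{-1}$. Expanding the inverse and applying Eq. (A3) repeatedly gives

$$|P_te-a|\le\sum_{k\ge1}a|N|^k\le\tfrac32\zeta(t)\,a\le\tfrac12a\qquad(t\ge t_*). \tag{A6}$$

In particular, $P_te_j>0$ for $t\ge t_*$. Define

$$\chi_j=P_{t_*}e_j,\qquad\mathsf T_{ij}(t)=\omega_i(P_te_j).$$

The $\chi_j$ are positive, sum to one and form a basis of $E$. The matrix $\mathsf T(t)$ represents $P_t|_E$ in the basis $e$, and hence also in the basis $\chi$. Its rows sum to one, and its entries are positive for $t\ge t_*$.

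Applying $P_t$ to Eq. (A5) gives the factorization in Eq. (5). Integrating the same identity against $\omega_i$ gives the second relation in Eq. (4). Lemma 2 supplies the relative error in Eq. (5).

**Part (c).** We have $\kappa t_*=O(m^5\mu\theta)$, which is small. Equation (A1) gives $\|e_j\|\le1+\kappa t_*\|e_j\|$, so $\|e_j\|\le2$. It follows that $\omega_j(\chi_j)\ge\omega_j(e_j)-2\kappa t_*=1-2\kappa t_*$.

Let $t_A$ be the hitting time of $\bigcup_jA_j$. By Eq. (5), from any starting point the process lies in this union at time $t_*$ with probability at least $1/4$. Hence $\mathbb E_xt_A\le4t_*$. Dynkin's formula and Eq. (A1) give

$$|\mathbb E_x\chi_j(X_{t_A})-\chi_j(x)|\le4\kappa t_*.$$

On the union we have $|\chi_j-1_{A_j}|\le\alpha$, which proves (c).

**Part (d).** First, $B_j\subset S_j$. Indeed, on $B_j$,

$$g_j\ge P_{t_*}g_j-\kappa t_*=\sum_i\chi_i\,\omega_i(g_j)-\kappa t_*\ge\chi_j-5\delta-\kappa t_*\ge\tfrac34.$$

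Now let $0\le\phi\le1_{S_j}$ and $t\ge t_*$. By Eq. (A5), $\hat P_t\phi=\sum_i\omega_i(\phi)P_te_i$. For $i\ne j$ we have $0\le\omega_i(\phi)\le M_{ij}$. Equations (A3) and (A6) therefore give

$$\hat P_t\phi=\big[\omega_j(\phi)+O(\zeta(t))\big]\,a_j(\cdot,t). \tag{A7}$$

For $\tau\ge m^2t_*$ we have $\varepsilon(\tau)\le1$. Integrating the second inequality in Eq. (A3) gives

$$\Big|\ln\frac{a_j(x,\tau+t_*)}{a_j(x,\tau)}\Big|\le\frac{t_*}{t_0}\,\zeta(\tau)=O(\varepsilon(\tau)).$$

Since $\chi_j(\cdot,\tau)=P_{\tau+t_*}e_j$, Eq. (A6) shows that $a_j(x,\tau)=[1+O(\varepsilon(\tau))]\chi_j(x,\tau)$. Finally, by Lemma 2, replacing $\hat P_\tau\phi$ by $P_\tau\phi$ costs a relative error of at most $e^{-\Lambda\tau/2}\le\theta/\tau$. Inserting both facts into Eq. (A7) proves Eq. (6).

Every step applies equally to an irreducible jump process on a finite set. This completes the proof of Theorem 1. ∎

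## A5. Detailed balance

Write $\bar p_j=\bar p(\chi_j)=\bar p(e_j)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\bar p)$.

**Proposition.** *Assume Eq. (3) and that the dynamics is reversible. Then $E$ has a basis $w_1,\dots,w_m$ such that*

$$\sum_jw_j=1,\qquad\langle w_i,w_j\rangle=\bar p_i\delta_{ij},\qquad P_tw_j>0\ \text{ for }t\ge t',$$

*where $t'=O(m^2\theta)$. The positive functions $P_{t'}w_j$ evolve exactly by the matrices $\langle w_i,P_tw_j\rangle/\bar p_i$. These matrices obey detailed balance and are stochastic for $t\ge2t'$.*

*Proof.* Equation (5) gives $\bar p=\sum_j\bar p_j\omega_j$, so $\bar p(S_j)\ge\bar p_j/2$. Lemma 3(i) gives $\bar p=\bar p\hat P\ge\bar p(S_j)\rho_j/2$. Hence $\phi_j=\bar p_j\,d\rho_j/d\bar p$ lies between $0$ and $4\cdot1_{S_j}$.

By self-adjointness, $u_j=\hat P\phi_j$ equals $\bar p_j\,d\omega_j/d\bar p$. These functions are nonnegative, lie in $E$ and sum to one.

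Let $t\ge t_*$ and write $\zeta=\zeta(t)$. Equations (A3), (A6) and (A7) give $P_tu_j=[\omega_j(\phi_j)+O(\zeta)]P_te_j$. Both $P_tu_j$ and $P_te_j$ have mean $\bar p_j$, so

$$P_tu_j=[1+O(\zeta)]\,P_te_j.$$

The matrix $H_{ij}=\omega_i(u_j)=\langle u_i,u_j\rangle/\bar p_i$ is stochastic, and $u=eH$. Integrating Eq. (A6) gives $\bar p(S_j)=[1+O(\zeta)]\bar p_j$. The Cauchy–Schwarz inequality then gives

$$H_{jj}\ge\frac{\bar p_j\,\omega_j(S_j)^2}{\bar p(S_j)}\ge1-O(\zeta).$$

The last two displays imply $(P_te)|H-I|\le O(\zeta)P_te$.

Define $w=eH^{1/2}$ by the binomial series. As in Eq. (A6), $P_tw_j=[1+O(\zeta)]P_te_j>0$ once $t$ exceeds a sufficiently large universal multiple $t'$ of $t_*$.

Let $D=\operatorname{diag}(\bar p_j)$. Then $\langle u_i,e_j\rangle=D_{ij}$, and $DH$ is symmetric. Since $w=uH^{-1/2}$ as well, the Gram matrix of $w$ is $(H^{-1/2})^{\mathsf T}DH^{1/2}=D$. The rows of $H^{1/2}$ sum to one, so $\sum_jw_j=1$. Finally, $\langle w_i,P_tw_j\rangle=\langle P_{t/2}w_i,P_{t/2}w_j\rangle$ is symmetric in $i$ and $j$, and is positive for $t\ge2t'$. ∎
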